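# AN EXACT SAUER'S LEMMA FOR LIKELIHOODS AND THE WORST CASE OF MAXIMUM LIKELIHOOD ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and his colleagues proposed to analyse maximum likelihood estimation through the VC dimension $V$ of the differences of log-densities and the length $B$ of an interval containing the values of the log-densities. We find the best asymptotic guarantee that these two numbers can give. Suppose that $B$ is fixed, the sample size $m$ satisfies $m/V\to\infty$, and the target lies in the hypothesis class. Then the worst-case expected KL divergence of maximum likelihood is $(\kappa(B)+o(1))\frac Vm\log\frac mV$, for an explicit $\kappa(B)>4$. For the best estimator, which may leave the class, the constant is $1$, and it remains $1$ for the excess risk of targets outside the class. The upper bounds come from an analogue of Sauer's lemma that needs no bound on the logarithms. If the area between the upper and lower envelopes of the class is at most $W$, then the integral of the maximised likelihood is at most $\sum_{j\le V}\binom mjW^j$. An example shows that this is best possible for all $m$, $V$ and $W$.

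## 1. Background

Let $X_1,\dots,X_m$ be independent samples from a density $p$ on $\mathbb R^d$, and let $h^*$ maximise $\prod_i h(X_i)$ over a class $\mathcal H$ of densities. Problem 3 of [Lee et al., 2021] asks for counterparts of the growth function and the VC dimension that control this maximum likelihood estimator (MLE). Their Theorem 7.8 is a partial answer. It bounds covering numbers when the signs of $\log h-\log h'$ have VC dimension $V$ and the log-densities take values in an interval of length $B$.

We ask how much these two assumptions can yield, by any method. Their covers are designed to bound uniform deviations of the log-likelihood, and that route cannot beat the order $B\sqrt{V/m}$ (Proposition 6.2). We work instead with

$$\Pi_{\mathcal H}(m)\overset{\rm def}{=}\int\sup_{h\in\mathcal H}\prod_{i=1}^m h(x_i)\,dx_1\cdots dx_m, \tag{1.1}$$

the integral of [Shtarkov, 1987]. We show that it obeys an exact Sauer's lemma (Theorem 3.2), so it serves as a growth function. The resulting risk bounds are matched by examples.

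Throughout, $n\overset{\rm def}{=}m/V$ is the number of samples per dimension, and

$$u_B\overset{\rm def}{=}\frac{1-e^{-B}}B,\qquad \kappa(B)\overset{\rm def}{=}\frac{B(1-u_B)}{1-u_B+u_B\log u_B}.$$

We have $\kappa(B)>4$, with $\kappa(B)\to4$ as $B\to0$ and $\kappa(B)\sim B$ as $B\to\infty$. For fixed $B$ and $n\to\infty$, the worst cases over all classes satisfying the two assumptions are as follows.

- The MLE has KL risk $(\kappa(B)+o(1))\log n/n$ for $p\in\mathcal H$ (Theorem 5.2).
- The best estimator has excess KL risk $(1+o(1))\log n/n$, whether or not we require $p\in\mathcal H$ (Theorem 6.1).

Theorem 5.3 treats unbounded logarithms, in Hellinger distance.

For bounded log-likelihood ratios, bounds of order $V\log m/m$ with non-sharp constants are known. The closest work is [Grünwald and Mehta, 2019], which bounds risk by Shtarkov integrals and bounds these by Rademacher complexities. Other bounds on (1.1) use uniform covers of the log-densities [Opper and Haussler, 1999; Cesa-Bianchi and Lugosi, 2001], and the classical analysis of the MLE uses brackets [Wong and Shen, 1995]. Neither kind of entropy is controlled by the VC dimension; for brackets, see [van Handel, 2013]. To our knowledge, the exact bound on (1.1) and the sharp constants are new.

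## 2. Setup

We assume that every class is nonempty and pointwise continuously parametrised by a separable metric space. This includes countable classes, and it lets us take suprema such as (1.1) over countable subclasses. Statements about $h^*$ concern classes in which a measurable maximiser exists. Our examples are finite classes on $[0,1)$, and they work for every tie-breaking rule. They extend to $\mathbb R^d$ by adding uniform coordinates.

A family $\mathcal A$ of sets *shatters* a tuple $(z_i)_{i\in I}$ if every subset of $I$ equals $\{i\in I: z_i\in A\}$ for some $A\in\mathcal A$. The empty tuple is shattered, and a tuple with a repeated entry is not.

**Definition 2.1** (Dimensions and width)**.** Let $\mathcal F$ be a class of non-negative functions.

- Its *VC dimension of differences* is the VC dimension of the sets $\{f>f'\}$, for $f,f'\in\mathcal F$.
- Its *pseudo-dimension* is the VC dimension of the sets $A_f=\{(x,t):0\le t<f(x)\}$.
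- Its *width* is $\int(\sup_f f-\inf_f f)$.

The sets $\{f>f'\}$ are the complements of those in Theorem 7.8 of [Lee et al., 2021], so they have the same dimension. They go back to [Yatracos, 1985].

**Definition 2.2** (Families of classes)**.** For an integer $V\ge1$ and reals $B,W>0$, we define three families of classes of densities.

- $\mathfrak P(V,W)$: the pseudo-dimension is at most $V$ and the width is at most $W$.
- $\mathfrak D(V,W)$: the VC dimension of differences is at most $V$ and the width is at most $W$.
- $\mathfrak B(V,B)$: the VC dimension of differences is at most $V$, all members vanish outside a set $K$, and on $K$ all their logarithms lie in one interval of length $B$.

*Remark 2.3.* We have $\mathfrak B(V,B)\subseteq\mathfrak D(V,e^B)$, since $\sup_h h\le e^Bh_0$ for any member $h_0$. We also have $\mathfrak D(V,W)\subseteq\mathfrak P(V,W)$. Indeed, suppose that the pairs $(x_i,t_i)$ are shattered. If $f$ realises an index set and $f'$ realises its complement, then $f(x_i)>f'(x_i)$ exactly on that index set.

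We write $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and use the non-negative functions

$$\psi(\ell)=e^\ell-1-\ell,\qquad \phi(v)=v\log v-v+1.$$

In this notation, $\kappa(B)=\psi(-B)/\phi(u_B)$.

## 3. An Exact Sauer's Lemma for Likelihoods

### 3.1. a bound for sets.

**Lemma 3.1.** *Let $\mathcal A$ be a nonempty countable family of measurable sets in a $\sigma$-finite space $(Z,\nu)$, each of measure at most $\rho\in(0,\infty)$. Let $T_j$ be the $\nu^j$-measure of the set of shattered $j$-tuples, with $T_0=1$. Then*

$$\nu^m\Big(\bigcup_{A\in\mathcal A}A^m\Big)\le\sum_{j=0}^m\binom mj\rho^{m-j}\,T_j .$$

The proof combines two known devices. One is the reduction of monomials in the linear-algebraic proofs of Sauer's lemma [Frankl and Pach, 1983; Smolensky, 1997], in a form that counts shattered sets as in [Pajor, 1985]. The other is the use of products of vectors in general position, as in the bound of [Kalai, 1984] on intersection patterns of convex sets.

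*Proof.* First let $Z$ be finite, let $\nu$ be the counting measure, and let $\rho=k$ be an integer. Choose distinct reals $s_z$ for $z\in Z$, and put $v_z=(1,s_z,\dots,s_z^{k-1})\in\mathbb R^k$. Any $k$ or fewer of these vectors are linearly independent. For $\mathbf z\in Z^m$ and $I\subseteq[m]$, define functions of $A\in\mathcal A$ by

$$\chi_{\mathbf z,I}(A)=\prod_{i\in I}\mathbf 1[z_i\in A],\qquad F_{\mathbf z}(A)=\chi_{\mathbf z,[m]}(A)\;v_{z_1}\otimes\cdots\otimes v_{z_m}.$$

Let $U=\bigcup_A A^m$.

The functions $F_{\mathbf z}$ with $\mathbf z\in U$ are linearly independent. To see this, evaluate a relation $\sum_{\mathbf z\in U}c_{\mathbf z}F_{\mathbf z}=0$ at $A$. We get

$$\sum_{\mathbf z\in A^m}c_{\mathbf z}\,v_{z_1}\otimes\cdots\otimes v_{z_m}=0.$$

Since $|A|\le k$, these tensors are independent. Hence $c_{\mathbf z}=0$ on $A^m$, for every $A$.

Next we place these functions in a small space. If $(z_i)_{i\in I}$ is not shattered, there is $I'\subseteq I$ such that

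$$\prod_{i\in I'}\mathbf 1[z_i\in A]\prod_{i\in I\setminus I'}\big(1-\mathbf 1[z_i\in A]\big)=0\quad\text{for all }A\in\mathcal A.$$

Expanding the product expresses $\chi_{\mathbf z,I}$ as a linear combination of the $\chi_{\mathbf z,I''}$ with $I''\subsetneq I$. By induction, $\chi_{\mathbf z,[m]}$ is a linear combination of those $\chi_{\mathbf z,I}$ for which $(z_i)_{i\in I}$ is shattered. So $F_{\mathbf z}$ lies in the sum, over such $I$, of the spaces

$$\big\{A\mapsto\chi_{\mathbf z,I}(A)\,\xi\ :\ \xi\in E_1\otimes\cdots\otimes E_m\big\},\qquad E_i=\begin{cases}\mathbb Rv_{z_i}&i\in I,\\ \mathbb R^k&i\notin I.\end{cases}$$

Such a space has dimension at most $k^{m-|I|}$, and it depends only on $I$ and $(z_i)_{i\in I}$. As $\mathbf z$ varies, at most $\binom mjT_j$ spaces with $|I|=j$ occur. Therefore $|U|\le\sum_j\binom mjk^{m-j}T_j$.

Now let $\nu$ be general and $\mathcal A$ finite. The Venn diagram of $\mathcal A$ divides $\bigcup_AA$ into finitely many cells of finite measure. Replace each cell $P$ by $\lfloor L\nu(P)\rfloor$ points, and apply the finite case with $k=\lceil L\rho\rceil$. Whether a tuple lies in $U$, and whether it is shattered, depend only on the cells containing its entries. Dividing by $L^m$ and letting $L\to\infty$ therefore gives the claim. The countable case follows by monotone convergence. □

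### 3.2. a bound for densities and an extremal example.

**Theorem 3.2** (Sauer's lemma for likelihoods)**.** *Let $\mathcal F$ be a class of non-negative functions with integrals at most $\rho>0$, pseudo-dimension at most $V$ and width at most $W$. Then*

$$\Pi_{\mathcal F}(m)\le\sum_{j=0}^V\binom mj\rho^{m-j}W^j. \tag{3.1}$$

*Moreover, for all integers $m,V\ge1$ and all $W>0$,*

$$\sup_{\mathcal H\in\mathfrak D(V,W)}\Pi_{\mathcal H}(m)=\sup_{\mathcal H\in\mathfrak P(V,W)}\Pi_{\mathcal H}(m)=\sum_{j=0}^V\binom mjW^j .$$

*Proof.* We may take $\mathcal F$ countable. Apply Lemma 3.1 to the sets $A_f$, with Lebesgue measure. For fixed $x_1,\dots,x_m$, the section of $\bigcup_fA_f^m$ contains every box $\prod_i[0,f(x_i))$. So the measure of the union is at least $\Pi_{\mathcal F}(m)$. Each entry $(x,t)$ of a shattered tuple satisfies $\inf_ff(x)\le t<\sup_ff(x)$, which gives $T_j\le W^j$. Also $T_j=0$ for $j>V$. This proves (3.1).

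For the example, let $g_0,\dots,g_M$ be uniform densities on disjoint subintervals of $[0,1)$. Take $M>\max(V,VW)$ and $w=W/M$, and consider

$$h_T=(1-Vw)g_0+w\sum_{i\in T}g_i,\qquad T\subseteq[M],\ |T|=V. \tag{3.2}$$

This class has width $W$. Each set $\{h_T>h_{T'}\}$ is a union of at most $V$ of the intervals. Shattered points must lie in distinct intervals, so the class belongs to $\mathfrak D(V,W)$.

Restrict (1.1) to the samples with $j\le V$ points in distinct intervals among those numbered $1,\dots,M$, and with all other points in the interval of $g_0$. This gives

$$\Pi_{\mathcal H}(m)\ge\sum_{j=0}^V\binom mjM(M-1)\cdots(M-j+1)\,w^j(1-Vw)^{m-j}.$$

The right side tends to $\sum_{j\le V}\binom mjW^j$ as $M\to\infty$. □

*Remark 3.3.* Lemma 3.1 also applies to classification. Take a countable binary class of VC dimension $V$, and let $\mathcal A$ consist of the sets on which the hypotheses of error at least $\epsilon$ agree with the target. The probability that one of these hypotheses fits $m$ samples is at most $\sum_{j\le V}\binom mj(1-\epsilon)^{m-j}$. This is the bound that [Floyd and Warmuth, 1995] give for the output of a compression scheme of size $V$. Here it holds for all consistent hypotheses at once, and no compression scheme is needed.

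## 4. Generalisation Bounds using the Exact Sauer's Lemma

We recall that $\sum_{j\le V}\binom mj\omega^j\le(e\omega n)^V$ for $\omega\ge1$ and $m\ge V$. For $0<\alpha<1$, let

$$D_\alpha(h)=1-\int p^{1-\alpha}h^\alpha\in[0,1].$$

The next lemma is the usual Chernoff argument for the MLE, with (3.1) in place of a union bound.

**Lemma 4.1.** *Let $\mathcal H$ have pseudo-dimension at most $V<m$, and let $p\in\mathcal H$. If $\{p^{1-\alpha}h^\alpha:h\in\mathcal H\}$ has width at most $\omega$, where $\omega\ge1$, then*

$$\mathbb E\,D_\alpha(h^*)\le\frac{\log(\omega n)+2}{n-1}.$$

*Proof.* For $0<t<1$, let $\mathcal F_t=\{p^{1-\alpha}h^\alpha:D_\alpha(h)\ge t\}$. Its members have integral at most $1-t$. Its pseudo-dimension is at most $V$, because at each $x$ we apply a non-decreasing map to $h(x)$.

The likelihood of $h^*$ is at least that of $p$. So $D_\alpha(h^*)\ge t$ implies $\sup_{f\in\mathcal F_t}\prod_if(X_i)/p(X_i)\ge1$. Markov's inequality and (3.1) give

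$$\mathbb P\big(D_\alpha(h^*)\ge t\big)\le(e\omega n)^V(1-t)^{m-V}\le(e\omega n)^Ve^{-(m-V)t}.$$

Integrating the minimum of this bound and $1$ gives at most $(V\log(e\omega n)+1)/(m-V)$, which implies the claim. □

**Theorem 4.2.** *Let $m>V$ and $p\in\mathcal H$.*

1. *If $\mathcal H\in\mathfrak B(V,B)$, then* $\displaystyle\mathbb E\,\mathrm{KL}[p\|h^*]\le\kappa(B)\,\frac{\log((1+B)n)+2}{n-1}$.
2. *If $\mathcal H\in\mathfrak P(V,W)$ and $W\ge1$, then* $\displaystyle\mathbb E\,\mathrm{Hel}^2(p,h^*)\le\frac{\log(Wn^2)+4}{n-1}$.

*Proof.* (1) Since $e^{-B}<u_B<1$, there is $\alpha\in(0,1)$ with $e^{-\alpha B}=u_B$. We need a comparison of divergences of the kind found in [Sason and Verdú, 2016], and we prove it directly. Put

$$\gamma=\frac{\psi(-\alpha B)}{\psi(-B)},\qquad F(\ell)=\gamma\psi(\ell)-\psi(\alpha\ell).$$

Then $F(-B)=F(0)=F'(0)=0$. The function $F''(\ell)=\gamma e^\ell-\alpha^2e^{\alpha\ell}$ changes sign exactly once, from negative to positive. By Rolle's theorem this happens at some $\ell_0\in(-B,0)$. Convexity gives $F\ge0$ on $[\ell_0,\infty)$, and concavity then gives $F\ge0$ on $[-B,\ell_0]$.

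For $h\in\mathcal H$, we have $\ell=\log(h/p)\ge-B$ on $K$ and $\int_Kpe^\ell=1$. Hence

$$D_\alpha(h)=\int_Kp\,\big(\alpha\psi(\ell)-\psi(\alpha\ell)\big)\ge(\alpha-\gamma)\int_Kp\,\psi(\ell)=(\alpha-\gamma)\,\mathrm{KL}[p\|h].$$

Our choice of $\alpha$ gives $\alpha\psi(-B)-\psi(-\alpha B)=\phi(u_B)$, so $\alpha-\gamma=1/\kappa(B)$. Finally,

$$\int\sup_hp^{1-\alpha}h^\alpha\le e^{\alpha B}=1/u_B\le1+B,$$

so Lemma 4.1 applies with $\omega=1+B$.

(2) We have $\mathrm{Hel}^2(p,h)=2D_{1/2}(h)$. By the Cauchy–Schwarz inequality,

$$\int\sqrt p\,\big(\sup_h\sqrt h-\inf_h\sqrt h\big)\le\int\sqrt p\,\sqrt{\sup_hh-\inf_hh}\le\sqrt W.$$

Apply Lemma 4.1 with $\alpha=1/2$ and $\omega=\sqrt W$. □

*Remark 4.3.* Since $F''(0)>0$, we have $\gamma>\alpha^2$. Thus $1/\kappa(B)<\alpha-\alpha^2\le1/4$, as claimed in Section 1.

We turn to estimators $\hat q$ that may output any density. Define

$$R_{\rm in}(\mathcal H)=\inf_{\hat q}\sup_{p\in\mathcal H}\mathbb E\,\mathrm{KL}[p\|\hat q],\qquad R_{\rm all}(\mathcal H)=\inf_{\hat q}\sup_p\Big(\mathbb E\,\mathrm{KL}[p\|\hat q]-\inf_{h\in\mathcal H}\mathrm{KL}[p\|h]\Big).$$

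The last supremum is over all densities $p$ for which the inner infimum is finite. Clearly $R_{\rm in}\le R_{\rm all}$.

**Theorem 4.4.** *If $\mathcal H\in\mathfrak P(V,W)$, $W\ge1$ and $m\ge V$, then $R_{\rm all}(\mathcal H)\le\log(eWn)/n$.*

*Proof.* We average sequential predictions, as in [Yang and Barron, 1999]. Let

$$q(x_1,\dots,x_{m+1})=\frac{\sup_h\prod_ih(x_i)}{\Pi_{\mathcal H}(m+1)},\qquad \hat q=\frac1{m+1}\sum_{t=0}^mq(\,\cdot\mid X_1,\dots,X_t),$$

where the $t$-th term is the conditional density of coordinate $t+1$ under $q$. For every $h\in\mathcal H$, convexity and the chain rule give

$$(m+1)\,\mathbb E\,\mathrm{KL}[p\|\hat q]\le\mathrm{KL}[p^{\otimes(m+1)}\|q]\le(m+1)\,\mathrm{KL}[p\|h]+\log\Pi_{\mathcal H}(m+1).$$

Apply (3.1), and use that $\log(eWx)/x$ decreases for $x\ge1$. □

## 5. Full Example 1 - Holes + Spikes against Maximum Likelihood

### 5.1. reduction to dimension one.

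Let $\mathcal G$ be a finite class of densities on $[0,1)$. Split $[0,1)$ into $V$ equal blocks. For $g_1,\dots,g_V\in\mathcal G$, form the density that equals $g_k(Vx-k+1)$ on the $k$-th block. Call the resulting class $\mathcal G^{\oplus V}$. It has the following properties.

- It has the same values and the same width as $\mathcal G$. Each of its two dimensions is at most $V$ times that of $\mathcal G$.
- The KL divergence and the squared Hellinger distance between two such densities are the averages of their blockwise values.
- The MLE is computed separately in each block.
- If every block has probability $1/V$, the number $N$ of samples in a given block has mean $n$ and variance at most $n$. So $|N-n|\le n^{2/3}$ with probability tending to $1$ as $n\to\infty$, uniformly in $V$.

We will often use that a class has VC dimension of differences at most $1$ if any two of the sets $\{g>g'\}$ are equal or disjoint.

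### 5.2. construction.

The target is the uniform density $1$. Each competitor has a hole, which gains likelihood if it happens to contain few samples, and a narrow spike, which gains likelihood if it hits a sample.

Fix $\beta>0$, $0<\lambda<1/\phi(u_\beta)$ and $0<\theta<1$. Let $r\ge0$ vary with $n$ so that $\log(1+r)=o(n)$. Put

$$\delta=1-e^{-\beta},\quad M=\Big\lceil\frac n{3\lambda\log n}\Big\rceil,\quad c=\frac1{3M},\quad J=\Big\lceil\frac{ncr}{\theta\log(1+r)}\Big\rceil,\quad w=\frac{rc}J,$$

with $J=1$ if $r=0$. For $r>0$, the number inside the last ceiling is at least $nc\to\infty$. Hence

$$nc=(\lambda+o(1))\log n,\qquad nw=(\theta+o(1))\log(1+r). \tag{5.1}$$

Split $[0,1)$ into intervals $C,S,Q$ of length $1/3$. Split $C$ into cells $C_1,\dots,C_M$ and $S$ into cells $S_1,\dots,S_M$, all of length $c$. Split each $S_i$ into $J$ equal pieces $S_{ij}$. Let $\mathcal G$ consist of the uniform density and the functions

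$$h_{ij}=1-\delta\,\mathbf 1_{C_i}+r\,\mathbf 1_{S_{ij}}+3(\delta c-w)\,\mathbf 1_Q.$$

These integrate to $1$, and they are positive for large $n$ because $c,w\to0$. The width of $\mathcal G$ is at most $(1+r)/3+o(1)$.

The pseudo-dimension of $\mathcal G$ is at most $1$. Indeed, a point $(x,t)$ that splits $\mathcal G$ separates one of the subclasses $\{h_{ij}:j\in[J]\}$, $\{h_{ij}\}$ or $\{1\}$ from the rest. Any two of these subclasses are nested or disjoint, so two points cannot produce four patterns.

If we omit the spikes ($r=0$), or omit the holes (set $\delta=0$ and keep the other parameters), then any two sets $\{g>g'\}$ are equal or disjoint. In these two cases the VC dimension of differences is also at most $1$.

**Lemma 5.1.** *Draw $N$ uniform samples, where $|N-n|\le n^{2/3}$. With probability tending to $1$, uniformly in such $N$, every MLE in $\mathcal G$ is one of the $h_{ij}$. This remains true without the holes if $r\ge1$.*

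*Proof.* Choose $v\in(0,u_\beta)$ with $\lambda\phi(v)<1$. Let $N_i$ count the samples in $C_i$. By Stirling's formula,

$$\pi\overset{\rm def}{=}\mathbb P(N_i\le vnc)\ge\mathbb P(N_i=\lfloor vnc\rfloor)=e^{-(\phi(v)+o(1))nc}=n^{-\lambda\phi(v)+o(1)}.$$

Since $M=n^{1-o(1)}$, we have $M\pi\to\infty$. Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983], so

$$\mathbb P(N_i>vnc\text{ for all }i)\le(1-\pi)^M\to0.$$

Let $i$ be the first index with $N_i\le vnc$. Given the samples in $C$, the others are independent and uniform on $S\cup Q$. With probability tending to $1$, there are $(2/3+o(1))n$ of them, and $(1/3+o(1))n$ lie in $Q$. As $nc\to\infty$, with probability tending to $1$ one of them lies in $S_i$, say in $S_{ij}$.

On these events, the log-likelihood of $h_{ij}$ is at least

$$-\beta vnc+\log(1+r)+(1+o(1))\,n(\delta c-w)=(\delta-\beta v+o(1))\,nc+(1-\theta+o(1))\log(1+r).$$

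This is positive because $\delta=\beta u_\beta>\beta v$. The uniform density has log-likelihood $0$, so it is not an MLE. Without the holes, the first term on the right disappears, and the second is positive. □

### 5.3. resulting bounds.

**Theorem 5.2.** *Fix $B>0$. As $n=m/V\to\infty$,*

$$\sup_{\mathcal H\in\mathfrak B(V,B)}\ \sup_{p\in\mathcal H}\ \mathbb E\,\mathrm{KL}[p\|h^*]=(\kappa(B)+o(1))\,\frac{\log n}n .$$

*Proof.* The upper bound is Theorem 4.2(1). For the lower bound, take $r=0$ and $\beta<B$. The members of $\mathcal G$ take values in $[e^{-\beta},1+o(1)]$, so $\mathcal G^{\oplus V}\in\mathfrak B(V,B)$ for large $n$. Also,

$$\mathrm{KL}[1\|h_{ij}]=\int_0^1\psi(\log h_{ij})\ge c\,\psi(-\beta).$$

Apply Lemma 5.1 in each block. By (5.1), the risk at $p=1$ is at least $(\lambda\psi(-\beta)+o(1))\log n/n$. Let $\lambda\uparrow1/\phi(u_\beta)$ and then $\beta\uparrow B$. □

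**Theorem 5.3.** *Let $m,V,W$ vary so that $n\to\infty$, $W\ge1$ and $\log W=o(n)$. Then*

$$\sup_{\mathcal H\in\mathfrak P(V,W)}\ \sup_{p\in\mathcal H}\ \mathbb E\,\mathrm{Hel}^2(p,h^*)=(1+o(1))\,\frac{2\log n+\log W}n .$$

*The same supremum over $\mathfrak D(V,W)$ is at least $(1-o(1))\max(2\log n,\log W)/n$.*

*Proof.* The upper bound is Theorem 4.2(2). For the lower bound, take $r=W$. Then $\mathcal G^{\oplus V}\in\mathfrak P(V,W)$ for large $n$. With $y=\sqrt{1+r}$,

$$\mathrm{Hel}^2(1,h_{ij})\ge c\,(1-e^{-\beta/2})^2+\frac cJ(y-1)^2=c\,(1-e^{-\beta/2})^2+w\Big(1-\frac2{y+1}\Big).$$

Note that $2\log(1+r)/(y+1)=4\log y/(y+1)\le2$. By Lemma 5.1 and (5.1), the risk at $p=1$ therefore satisfies

$$n\,\mathbb E\,\mathrm{Hel}^2(p,h^*)\ge\big(\lambda(1-e^{-\beta/2})^2+o(1)\big)\log n+(\theta+o(1))\log W-O(1). \tag{5.2}$$

As $\beta\to0$, we have $\phi(u_\beta)\sim\beta^2/8$ and $(1-e^{-\beta/2})^2\sim\beta^2/4$. So the two coefficients can be made arbitrarily close to $2$ and $1$.

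Omitting the spikes or the holes gives a class in $\mathfrak D(V,W)$ and keeps the first or the second term of (5.2), respectively. □

*Remark 5.4.* The term $\log W$ is a defect of maximum likelihood. The $\rho$-estimators of [Baraud et al., 2017] have squared Hellinger risk $O(\log(en)/n)$ on classes of pseudo-dimension $V$ that contain the target, whatever their width.

**Problem 1.** Theorem 5.3 determines the constant for $\mathfrak D(V,W)$ when $\log W/\log n$ tends to $0$ or $\infty$. In between, it leaves a factor of at most $2$. What is the constant there?

## 6. Full Example 2 - A Hidden Cell against Every Estimator

We now show that Theorem 4.4 is sharp. Sparse examples are the usual source of the order $\log n/n$; see [Rakhlin et al., 2017] for regression over VC-subgraph classes.

**Theorem 6.1.** *Let $R$ be either $R_{\rm in}$ or $R_{\rm all}$.*

1. *For fixed $B>0$ and $n\to\infty$, we have* $\displaystyle\sup_{\mathcal H\in\mathfrak B(V,B)}R(\mathcal H)=(1+o(1))\frac{\log n}n$.
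2. *For all $m\ge V$ and $W\ge1$, we have* $\displaystyle\frac{\log(Wn)}{4n}\le\sup_{\mathcal H\in\mathfrak D(V,W)}R(\mathcal H)\le\frac{\log(eWn)}n$.

*Proof.* The upper bounds follow from Theorem 4.4 and Remark 2.3.

For the lower bounds, take $\mathcal G=\{h_1,\dots,h_M\}$ as specified below, and draw $p$ uniformly from $\mathcal G^{\oplus V}$. By the chain rule, $\mathrm{KL}[p\|\hat q]$ is at least the average of the divergences between the conditional densities on the blocks. Fix a block. The posterior $(\pi_i)$ of its index depends only on the samples in that block. The posterior loss $\sum_i\pi_i\mathrm{KL}[h_i\|q]$ is minimised by $q=\bar h=\sum_i\pi_ih_i$. So it suffices to bound $\mathbb E\sum_i\pi_i\mathrm{KL}[h_i\|\bar h]$ from below.

(1) Fix $0<\delta<e^B-1$ and $0<\theta<1$. Split $[0,1)$ into $M=\lceil n\phi(1+\delta)/(\theta\log n)\rceil$ equal cells $C_i$, and let

$$h_i=1+\delta(\mathbf 1_{C_i}-1/M).$$

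Then $\mathcal G^{\oplus V}\in\mathfrak B(V,B)$ for large $n$, and

$$\Delta\overset{\rm def}{=}\mathrm{KL}[h_i\|1]=\int_0^1\phi(h_i)=\frac{\phi(1+\delta)+o(1)}M=(\theta+o(1))\frac{\log n}n.$$

Since $\mathrm{KL}[\bar h\|1]\le\int_0^1(\bar h-1)^2$,

$$\sum_i\pi_i\mathrm{KL}[h_i\|\bar h]=\Delta-\mathrm{KL}[\bar h\|1]\ge\Delta-\frac{\delta^2}M\sum_i\pi_i^2. \tag{6.1}$$

Condition on the number $N$ of samples in the block, with $|N-n|\le n^{2/3}$. Let $\mathbb E_i$ and $\mathbb E_0$ refer to sampling from $h_i$ and from $1$, and let $\Lambda_i$ be the likelihood of $h_i$. Splitting according to whether $\Lambda_i>\tau$ gives

$$\mathbb E\sum_i\pi_i^2=\frac1M\sum_i\mathbb E_i\pi_i\le\mathbb P_1(\Lambda_1>\tau)+\frac\tau M\sum_i\mathbb E_0\pi_i=\mathbb P_1(\Lambda_1>\tau)+\frac\tau M.$$

Take $\tau=n^{(1+\theta)/2}$, so that $\tau/M\to0$. Under $h_1$, the variable $\log\Lambda_1$ has mean $(\theta+o(1))\log n$ and variance $O(N/M)=O(\log n)$. By Chebyshev's inequality, $\mathbb P_1(\Lambda_1>\tau)\to0$.

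Since $\delta^2/M=O(\Delta)$, the expectation of (6.1) is at least $(1-o(1))\Delta$. Now let $\theta\uparrow1$.

(2) Use the densities $h_i=(1-w)g_0+wg_i$, with $g_i$ as in (3.2), $w=1/(2n)$ and $M=\lfloor2Wn\rfloor\ge Wn$. Then $\mathcal G^{\oplus V}\in\mathfrak D(V,W)$. With probability at least $1-nw=1/2$, all samples in the block lie in the support of $g_0$. On this event the posterior is uniform, and the posterior loss is $w\log M$. So the risk is at least $\log(Wn)/(4n)$. □

When $p\notin\mathcal H$, the estimator has to leave the class to reach these rates. This phenomenon is well known, and we include the standard two-point argument for our setting.

**Proposition 6.2.** *For $m\ge V$ and $B>0$, there is $\mathcal H\in\mathfrak B(V,B)$ such that every estimator with values in $\mathcal H$ has expected excess KL divergence at least $B/(12\sqrt n)$ for some density $p$.*

*Proof.* Let $g_\pm$ equal $2/(1+e^{\mp B})$ on $[0,1/2)$ and $2/(1+e^{\pm B})$ on $[1/2,1)$, and take $\mathcal H=\{g_+,g_-\}^{\oplus V}$. Let $p_\pm$ equal $1\pm\tau$ and $1\mp\tau$ on these two halves, where $\tau=1/(3\sqrt n)$. Build $p$ from $p_\pm$, with an independent uniform sign in each block.

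Each wrong sign adds $\tau B/V$ to the excess divergence. We have $\mathrm{KL}[p_+\|p_-]\le3\tau^2$. By Pinsker's inequality, each sign is wrong with probability at least

$$\tfrac12\Big(1-\mathbb E\sqrt{3N\tau^2/2}\Big)\ge\tfrac12\big(1-6^{-1/2}\big)>\tfrac14 .$$

The expected excess divergence is therefore at least $\tau B/4$. □

*Remark 6.3.* The excess divergence of $h^*$ is at most the sum of the two one-sided uniform deviations in Section 1 of [Lee et al., 2021]. So under the assumptions of their Theorem 7.8, no improvement of the cover can bound the expectation of that sum by less than $B/(12\sqrt n)$.

**Problem 2.** Suppose that both the target and the estimator must lie in $\mathcal H\in\mathfrak B(V,B)$. By Theorems 5.2 and 6.1, the best worst-case constant in front of $\log n/n$ lies between $1$ and $\kappa(B)$. What is it?
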